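\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\newcommand{\cH}{\mathcal H}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\be}{\boldsymbol e}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Learning From Biased Soft Labels Without Knowing the Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inaccurate teacher can train an accurate student. A known sufficient condition is
$\Delta+\gamma<1$, where $\Delta$ bounds the probability that the teacher's top-$k$ set misses the
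true label and $\gamma$ bounds the probability that it contains a given wrong label. In that
guarantee the student is told $k$. This paper determines how far the guarantee extends when the
cutoff $k$ is hidden and may vary with the instance. The true label remains identifiable, but one
soft label per instance ensures learnability if and only if $\Delta+\gamma\le1/2$. In general,
$\Theta(1/\kappa)$ independent soft labels per instance are necessary and sufficient, where
$\kappa=\sqrt{(1-\Delta)(1-\gamma)}-\sqrt{\Delta\gamma}$. This is quadratically fewer than are
needed to recover the label of a single instance. With $m$ soft labels per instance, above this
threshold, the sample complexity carries a factor $\exp(\Theta(1/(m\kappa^2)))$. Finally, with $c$
classes and $\Delta=\gamma$, losses that do not use the cutoff can be classifier-consistent only up
to $\gamma=(1+o(1))/\sqrt c$.
\end{abstract}

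\section{Introduction}
In knowledge distillation \citep{hinton}, a student is trained on the soft labels of a teacher.
\citet{yuan} observed that the student can succeed even when the teacher's top prediction is usually
wrong. They explain this through the set of the $k$ highest-ranked labels. The \emph{unreliability
degree} $\Delta$ measures how often this set misses the true label, and the \emph{ambiguity degree}
$\gamma$ measures how often it contains a particular wrong label. Their condition for learnability
by empirical risk minimization (ERM) is $\Delta+\gamma<1$.

Their ERM learner is built from the cutoff $k$. Raising $k$ lowers $\Delta$ and raises $\gamma$, and
\citet{yuan} note that the choice needs care. However, both indicators are defined through the true
labels, which the student does not have. Nor is there a reason for one cutoff to suit all instances:
$k=1$ may be right for a clear image and $k=5$ for a blurred one. One would like a theorem which
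assumes only that a good cutoff \emph{exists}. So we ask:
\begin{center}
\fbox{\textit{How much bias can a student tolerate if it is not told the cutoff?}}
\end{center}

At first sight nothing is lost. If $\Delta+\gamma<1$, the distribution of the soft label at an
instance still determines the true label. But the student sees only a few soft labels at each
instance, so it must pool different instances, and their cutoffs may differ. We show that pooling
can erase all information about the target, and we determine when this happens. Our contributions
are the following.
\begin{itemize}
\item With one soft label per instance, the exact condition for learnability is
$\Delta+\gamma\le1/2$. Beyond it, with enough classes, no student can tell apart even two constant
classifiers, however many instances it receives.
\item For all positive $\Delta,\gamma$ with $\Delta+\gamma<1$, we find up to an absolute constant the
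number of soft labels per instance that restores learnability. We also give upper and lower bounds
on the number of instances, which match up to the constant in an exponent and a logarithmic factor.
\item Students that minimize a fixed loss fail much earlier. For $\Delta=\gamma$, the tolerable level
is $1/2$ with a known cutoff, $1/4$ with a hidden cutoff, and about $1/\sqrt c$ with a hidden cutoff
and a fixed loss.
\end{itemize}

\section{Related Work}
\textbf{Soft Labels and Partial Labels}
The ambiguity degree is due to \citet{cour}. \citet{liu} proved ERM learnability for candidate sets
that always contain the true label, and \citet{lv} studied candidate sets that may miss it.
\citet{yuan} carried this theory over to soft labels. In these guarantees the learner observes the
set on which the assumption is made. We know of no earlier threshold for a learner that observes
only a ranking of which this set is an unknown prefix. Repeated annotation has been studied under
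structured models of the annotators \citep{khetan,cheng}. Here the teacher may depend on the
instance arbitrarily.

\textbf{Voting and Tournaments}
It is classical that pairwise majorities and positional scores can select different winners
\citep{fishburn}, and \citet{caragiannis} compare the two kinds of rule as estimators of a true
ranking. Theorem~\ref{loss} is a quantitative instance of this contrast. Our student selects a
hypothesis by pairwise tests, a standard device in robust estimation \citep{baraud}.

\textbf{Polynomial Methods}
The closest quantitative results concern $n$ coins with unknown biases, each tossed $m$ times. The
distribution of the biases can be estimated to Wasserstein distance of order $1/m$ for small $m$
\citep{tian}, and of order $1/\sqrt{m\log n}$ in a range of larger $m$ \citep{vinayak}. The same two
scales appear here. As in those papers, our upper bound expands a polynomial in the Bernstein basis.
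The coefficient bound of \citet{vinayak} has a polynomial prefactor; we need an $\ell_1$ bound
without one, and obtain it from the Bernstein--Durrmeyer operator \citep{derriennic,berens}.
A related quadratic saving is known for the quantum query complexity of the approximate median
\citep{nayak}. Our lower bound adapts the block-by-block doubling argument of \citet{beigel} for
ODD-MAX-BIT. That argument shows that a margin is small. We combine it with geometric blocks, which
give the right dependence on both indicators, and with an extrapolation step, which makes the margin
exactly zero.

Section~\ref{method} states the main results and constructs the hard soft labels.
Section~\ref{adapt} turns to ensembles, fixed losses and unknown indicators. The proofs are in the
appendix.

\section{Methodology}\label{method}
\subsection{Preliminary}
Let $\mathcal X$ be the instance space, $\mathcal Y=\{1,\dots,c\}$ the label space and $\mathcal P$
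the set of probability vectors on $\mathcal Y$. For a soft label $\bd\in\mathcal P$, let $\rk_i(\bd)$
be the rank of label $i$, with the largest entry ranked first and ties broken by index. The top-$k$
set is $\Omega_k(\bd)=\{i:\rk_i(\bd)\le k\}$. Throughout, $\Delta,\gamma>0$ and $\Delta+\gamma<1$.
Put
\begin{equation}\label{kappa}
\theta=1-\Delta-\gamma,\qquad
\kappa=\sqrt{(1-\Delta)(1-\gamma)}-\sqrt{\Delta\gamma}
=\frac{\theta}{\sqrt{(1-\Delta)(1-\gamma)}+\sqrt{\Delta\gamma}}.
\end{equation}
Then $\theta\le\kappa\le1$, and $\kappa=\theta$ when $\Delta=\gamma$.

A distribution $Q$ on $\mathcal P$ \emph{supports} the label $y$ at cutoff $k$ if
\begin{equation}\label{support}
Q(y\notin\Omega_k)\le\Delta\qquad\text{and}\qquad Q(i\in\Omega_k)\le\gamma\quad\text{for all }i\ne y.
\end{equation}
A distribution supports at most one label. Indeed, if it supported $y$ at $k$ and $y'\ne y$ at
$k'\ge k$, we would have $1-\Delta\le Q(y\in\Omega_k)\le Q(y\in\Omega_{k'})\le\gamma$.

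Let $\cH\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension $d_\cH\ge1$. A \emph{task}
consists of a distribution $\mu$ on $\mathcal X$, a target $h^*\in\cH$ and a teacher $x\mapsto Q_x$,
where $Q_x$ supports $h^*(x)$ at some cutoff $k(x)$. The student receives $n$ independent instances
from $\mu$. Each instance $x$ comes with $m$ independent soft labels from $Q_x$. The student knows
$\cH$, $\Delta$ and $\gamma$, but not the cutoffs. It may be randomized and may output any
classifier. Let $\Err(h)=\mu(h\ne h^*)$, and let $n_m(\cH,\varepsilon,\delta)$ be the least $n$ for
which some student, on every task, has error at most $\varepsilon$ with probability at least
$1-\delta$. We make the usual measurability assumptions.

The setting of \citet{yuan} has $m=1$ and a known constant cutoff. They define $\Delta$ as an average
over instances, but their learnability proof applies it at each instance, and \eqref{support} follows
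the proof. Our lower bounds hold under either reading. Our upper bounds use the pointwise one.

Let $m^*(\Delta,\gamma)$ be the least $m$ such that $n_m(\cH,\varepsilon,\delta)<\infty$ for every
$c$, every $\cH$ with $d_\cH<\infty$ and all $\varepsilon,\delta\in(0,1)$. We call $\cH$
\emph{unteachable} if, for every $n$ and every student, the supremum over tasks of the expected error
is at least $1/2$.

We say that $\cH$ \emph{shatters $d$ cells} if there are disjoint infinite sets
$A_1,\dots,A_d\subseteq\mathcal X$, and labelings $a,b$ that differ at every point of them, such that
for each $\sigma\in\{a,b\}^d$ some $h_\sigma\in\cH$ agrees with $\sigma_s$ on $A_s$ for all $s$.
Any two hypotheses that disagree at infinitely many points shatter one cell. Linear classifiers on
$\mathbb R^d$ shatter $d$ cells, namely the positive coordinate rays. The class $\cH_d$ of functions
on $\{1,\dots,d\}\times\mathbb N$ that depend only on the first coordinate shatters $d$ cells and has
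Natarajan dimension $d$.

\subsection{Theoretical Analysis}
We begin with one soft label per instance.

\begin{theorem}\label{one}
$m^*(\Delta,\gamma)=1$ if and only if $\Delta+\gamma\le1/2$. If $\Delta+\gamma>1/2$, $m=1$ and $c$ is
large enough in terms of $\Delta$ and $\gamma$, then every class that shatters one cell is
unteachable.
\end{theorem}

The failure does not need many classes. Subsection~\ref{custom} gives an example with
$\Delta=\gamma=1/3$ for every $c\ge7$. These values also satisfy the stronger condition
$\gamma<1-\Delta/(1-\Delta)$ that \citet{yuan} give for classifier-consistency.

Our main result covers the whole range $\Delta+\gamma<1$. We have not optimized the constants.

\begin{theorem}[Main result]\label{main}
There are an absolute constant $C\ge1$ and a number
$c_0(\Delta,\gamma)=O\big(\gamma^{-1}\theta^{-3}\log\frac1{\Delta\gamma}\big)$ with the following
properties.
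\begin{enumerate}
\item[(i)] If $m\le1/(400\kappa)$ and $c\ge c_0$, every class that shatters one cell is unteachable.
\item[(ii)] If $c\ge c_0$, $\cH$ shatters $d\ge2$ cells and $\varepsilon,\delta\le1/8$, then for
every $m$,
\[
n_m(\cH,\varepsilon,\delta)\ge\frac1C\exp\Big(\frac1{Cm\kappa^2}\Big)\frac d\varepsilon.
\]
\item[(iii)] If $m\ge220/\kappa$, then for every $c$ and every $\cH$,
\[
n_m(\cH,\varepsilon,\delta)\le C\exp\Big(\frac C{m\kappa^2}\Big)
\frac{d_\cH\log(c\,d_\cH/\varepsilon)+\log(1/\delta)}{\varepsilon}.
\]
\end{enumerate}
In particular, $1/(400\kappa)<m^*(\Delta,\gamma)\le\lceil220/\kappa\rceil$.
\end{theorem}

There are thus three regimes. For $m\ll1/\kappa$, learning is impossible. For
$1/\kappa\ll m\ll1/\kappa^2$, it is possible at a cost exponential in $1/(m\kappa^2)$. For
$m\gg1/\kappa^2$, the usual sample bound for clean labels holds.

The upper bounds come from comparing labels in pairs. A \emph{comparison rule} computes from the $m$
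soft labels of an instance numbers $T(i,j)\in[-1,1]$ with $T(i,j)=-T(j,i)$. It has \emph{margin}
$\eta$ if $\E\,T(y,j)\ge\eta$ whenever the soft labels are drawn from a distribution that supports
$y$, and $j\ne y$. Write $T_t$ for the rule evaluated at the $t$th example. The \emph{tournament
student} outputs
\begin{equation}\label{student}
\hat h\in\mathop{\arg\max}_{h\in\cH}\ \min_{g\in\cH}S(h,g),\qquad
S(h,g)=\sum_{t=1}^nT_t\big(h(x_t),g(x_t)\big).
\end{equation}

\begin{lemma}\label{tour}
If the rule has margin $\eta>0$, then on every task, with probability at least $1-\delta$,
\[
\Err(\hat h)\le\frac{12}{\eta^2n}\Big(d_\cH\log(2nc^2)+\log\frac8\delta\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{ptour}. It also applies when the cutoffs are revealed. In that case
$T(i,j)=\I(i\in\Omega_{k(x)})-\I(j\in\Omega_{k(x)})$ has margin $\theta$ with $m=1$, and
\eqref{student} is the ERM learner of \citet{yuan}. Hence varying cutoffs do no harm as long as the
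student is told them.

\begin{lemma}\label{rules}
(a) For $m=1$ there is a comparison rule with margin $1-2(\Delta+\gamma)+(\Delta+\gamma)\gamma^c$.

(b) For $m\ge220/\kappa$ there is a comparison rule with margin
$\frac12\exp\big(-6\cdot10^4/(m\kappa^2)\big)$.
\end{lemma}

The idea behind (b) is as follows. At every level in $(\gamma,1-\Delta)$, the quantile of the rank of
the true label is at most $k$, and that of a wrong label exceeds $k$. So comparing these quantiles
does not require $k$. A single order statistic of the $m$ ranks is too spread out to isolate these
levels. A \emph{signed} combination of order statistics does isolate them, and the size of its
coefficients determines the margin. The details are in Appendix~\ref{prules}.

\subsection{Customized soft labels}\label{custom}
We now construct the teachers for the lower bounds. Let $\Sigma_N$ be the set of probability vectors
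on $\{1,\dots,N\}$, $N\ge2$, with vertices $\be_1,\dots,\be_N$. We call the indices \emph{rungs}.
A rung $k$ is a \emph{pivot} of $w\in\Sigma_N$ if
\[
\sum_{j<k}w_j\le\gamma\qquad\text{and}\qquad\sum_{j>k}w_j\le\Delta.
\]
Given two labels $a\ne b$, define $Q_w^{a,b}$ as follows. Draw a rung $J\sim w$. Put $a$ and $b$ at
ranks $J$ and $J+1$, with $a$ first if $J$ is odd and $b$ first if $J$ is even. Place the other labels
uniformly at random. Turn the ranking into a soft label using one fixed strictly decreasing
probability vector.

Suppose that $k$ is a pivot of $w$ and $c\ge2+N/\gamma$. The set $\Omega_k$ contains both $a$ and $b$
if $J<k$, only the first of them if $J=k$, and neither if $J>k$. It contains each other label with
probability at most $k/(c-2)\le\gamma$. Therefore
\begin{equation}\label{parity}
Q_w^{a,b}\text{ supports $a$ at cutoff $k$ if $k$ is odd, and supports $b$ at cutoff $k$ if $k$ is even.}
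\end{equation}
The student must find the parity of the pivot. Let $\mathcal C_{\rm odd}$ and $\mathcal C_{\rm even}$
be the convex hulls of the laws $w^{\otimes m}$ over all $w$ with an odd and an even pivot,
respectively. Both sets are compact. Let $\tau(N,m)$ be the least total variation distance between a
member of one and a member of the other.

\begin{lemma}\label{reduce}
Let $c\ge2+N/\gamma$ and $\tau=\tau(N,m)$. If $\tau=0$, every class that shatters one cell is
unteachable. If $\cH$ shatters $d\ge2$ cells and $\varepsilon,\delta\le1/8$, then
$n_m(\cH,\varepsilon,\delta)\ge(d-1)/(32\varepsilon\tau)$.
\end{lemma}

For example, let $\Delta=\gamma=1/3$. The vectors
\[
(\tfrac23,\tfrac13,0),\qquad(\tfrac13,\tfrac13,\tfrac13),\qquad(0,\tfrac13,\tfrac23)
\]
have pivots $1$, $2$ and $3$. The second is the average of the other two, so $\tau(3,1)=0$. A teacher
for $a$ that uses cutoffs $1$ and $3$ equally often thus looks like a teacher for $b$ with cutoff $2$.
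In each case $\Omega_k$ contains on average at most $5/3$ of the other labels, so \eqref{parity}, and
with it Lemma~\ref{reduce}, already holds for $c\ge7$. The general statement is the following.

\begin{lemma}\label{ladder}
(a) If $\Delta+\gamma>1/2$, then $\tau(N,1)=0$ for some $N$.

There is also an $N_0(\Delta,\gamma)=O\big(\theta^{-3}\log\frac1{\Delta\gamma}\big)$ such that:

(b) $\tau(N_0,m)=0$ whenever $m\le1/(400\kappa)$;

(c) $\tau(N_0,m)\le6\exp\big(-1/(4\cdot10^6\,m\kappa^2)\big)$ for every $m$.
\end{lemma}

Lemmas~\ref{reduce} and~\ref{ladder} are proved in Appendices~\ref{preduce} and~\ref{pladder}. We
outline the argument for (b). If $\tau>0$, some polynomial of degree $m$ in $w$ has the sign of the
parity of the pivot. From any $w$ we move mass gradually onto a fresh group of earlier rungs with
geometric weights. The pivot runs through this group, so the polynomial has many zeros near the start
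of the path. It must then be at least twice as large in absolute value somewhere on the path as at
the start. Repeating this gives exponential growth in the number of groups. Extrapolation bounds the
growth independently of $N$, which is a contradiction.

\section{Adaptations to distillation settings}\label{adapt}
\subsection{Learning from an ensemble}
The $m$ soft labels may come from $m$ independently drawn teachers. Theorem~\ref{main} gives the size
of ensemble that a given number of instances requires.

\begin{corollary}\label{ensemble}
Let $c\ge c_0$, $d\ge2$ and $\varepsilon,\delta\le1/8$, and suppose that
$\sqrt n\ge C\big(d\log(cd/\varepsilon)+\log(1/\delta)\big)/\varepsilon$. The least $m$ with
$n_m(\cH_d,\varepsilon,\delta)\le n$ is
\[
\Theta\Big(\frac1\kappa+\frac1{\kappa^2\log n}\Big).
\]
\end{corollary}

By \eqref{parity}, a rule that guesses the supported label from $m$ soft labels has worst-case success
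probability at most $(1+\tau(N_0,m))/2$ when $c\ge c_0$. By Lemma~\ref{ladder}(c), success probability
$3/4$ requires $m=\Omega(1/\kappa^2)$. So an ensemble far too small to label a single instance
reliably can still teach the whole classifier.

\subsection{Learning with a fixed loss}
Let $m=1$. A bounded loss $\ell:\mathcal Y\times\mathcal P\to\mathbb R$, which may depend on
$c,\Delta,\gamma$, is \emph{classifier-consistent} if $\E_Q\ell(y,\bd)<\E_Q\ell(i,\bd)$ whenever $Q$
supports $y$ and $i\ne y$. This notion covers cross-entropy distillation at any temperature. There the
population minimizer is the mean of the tempered soft label $\tilde\bd$, so its prediction minimizes
the expectation of $\ell(i,\bd)=-\tilde d_i$.

\begin{theorem}\label{loss}
Let $\Delta=\gamma$ and $c\ge5$. A classifier-consistent loss exists if $\gamma<1/(\sqrt c+1)$, and
none exists if $\gamma\ge1/\lceil\sqrt c\,\rceil$.
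\end{theorem}

The proof is in Appendix~\ref{ploss}. Each loss fails on a single distribution $Q$, so here the cutoff
need not vary with the instance. With $100$ classes and $\Delta=\gamma=0.1$, no loss is
classifier-consistent, whereas Lemma~\ref{rules}(a) gives the tournament student margin at least $0.6$.

\subsection{Learning with unknown indicators}
The lower bounds in Theorems~\ref{one} and~\ref{main} use cutoffs that vary with the instance. If the
student knows only a bound on $\Delta+\gamma$, the threshold $1/2$ appears even for a constant cutoff
and any $m$.

\begin{proposition}\label{sum}
Let $c\ge3$, and suppose the student knows only that $\Delta+\gamma\le s$. If $s<1/2$, the rule
$T(i,j)=\sgn(\rk_j-\rk_i)$ has margin $1-2s$. If $s>c/(2c-1)$, there is a distribution that supports
one label at cutoff $1$ and another at cutoff $2$, each time with indicators of sum at most $s$.
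\end{proposition}

\section{Conclusion}
The condition $\Delta+\gamma<1$ makes the true label identifiable, but it guarantees learnability only
with help from the cutoff. With hidden cutoffs, one soft label per instance suffices exactly up to
$\Delta+\gamma=1/2$, and $\Theta(1/\kappa)$ are needed in general. These are worst-case statistical
results. They do not address the cost of computing the tournament, and a particular teacher may
reveal its cutoff through a gap in its scores. The exact region of $(\Delta,\gamma)$ that is learnable
for a given $m\ge2$ remains open.

\appendix
\section{Appendix}
We use the following classical results.
\begin{itemize}
\item[(F1)] On $n$ points, $\cH$ induces at most $(nc^2)^{d_\cH}$ labelings \citep{natarajan}.
\item[(F2)] Let a family of events have at most $\Pi$ traces on any $2n$ points, and let $\mu_n$ be the
empirical measure of $n$ samples from $\mu$. With probability at least $1-\delta$, every event $E$ in
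the family has $\mu(E)-\mu_n(E)\le2\sqrt{\mu(E)\log(4\Pi/\delta)/n}$ \citep[Theorem 5.1]{bbl}.
\item[(F3)] (Bernstein, Zygmund) A trigonometric polynomial $F$ of degree at most $D$ has
$\|F'\|\le D\|F\|$, both in the supremum norm and in the $L^1$ norm over a period \citep{devore}.
\item[(F4)] (Kolmogorov) For smooth $F:\mathbb R\to\mathbb R$ with $F$ and $F^{(q)}$ bounded, and
$1\le r\le q$, we have
$\|F^{(r)}\|_\infty\le2\|F\|_\infty^{1-r/q}\|F^{(q)}\|_\infty^{r/q}$ \citep{devore}.
\item[(F5)] For $1\le s\le M$, let $\beta_s(u)=M\binom{M-1}{s-1}u^{s-1}(1-u)^{M-s}$ be the density of
the $s$th smallest of $M$ independent uniform variables. For $j<M$, the Legendre polynomial of degree
$j$ on $[0,1]$ is an eigenfunction of the Bernstein--Durrmeyer operator
$\mathcal Mg=\frac1M\sum_s\beta_s\int_0^1g\beta_s$, with eigenvalue
$\lambda_{M,j}=\frac{(M-1)!\,M!}{(M-1-j)!\,(M+j)!}$ \citep{derriennic}. It is also an eigenfunction of
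$\mathcal Lg=-(u(1-u)g')'$, with eigenvalue $j(j+1)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{tour}}\label{ptour}
Put $V=d_\cH\log(2nc^2)+\log(8/\delta)$ and $z=V/\eta$. Condition on the instances, and let $s(g)$ be
the number of indices $t$ with $g(x_t)\ne h^*(x_t)$. Then $S(h^*,g)$ is a sum of $s(g)$ independent
variables in $[-1,1]$, each with mean at least $\eta$. If $s=s(g)\ge1$, Hoeffding's inequality gives
\[
\Pr\Big(S(h^*,g)<\frac{\eta s}2-z\Big)\le\exp\Big(-\frac{(\eta s/2+z)^2}{2s}\Big)\le e^{-\eta z}.
\]
By (F1), with probability at least $1-\delta/2$ we have $S(h^*,g)\ge\eta s(g)/2-z$ for all $g\in\cH$.
On this event $\min_gS(h^*,g)\ge-z$, so $S(\hat h,h^*)\ge-z$ by \eqref{student}. Antisymmetry gives
\[
\eta s(\hat h)/2-z\le S(h^*,\hat h)\le z,
\]
and hence $s(\hat h)\le4V/\eta^2$. By (F1), (F2) and $2\sqrt{xy}\le x/2+2y$, with probability at least
$1-\delta/2$ every $h\in\cH$ has $\Err(h)\le2s(h)/n+4V/n$. Since $\eta\le1$, the lemma follows. \qed

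\subsection{Proof of Lemma~\ref{rules}}\label{prules}
Let $Q$ support $y$ at cutoff $k$, and let $j\ne y$. Note that $k\le c-1$, because $\gamma<1$.

\paragraph{Part (a).}
Take $T(i,j)=\sgn(\rk_j-\rk_i)\big(1-\gamma^{\max\{\rk_i,\rk_j\}}\big)$. There are three cases.
\begin{itemize}
\item $\rk_y\le k<\rk_j$. This has probability at least $\theta$, and $T(y,j)\ge1-\gamma^{k+1}$.
\item Both ranks are at most $k$. This has probability at most $\gamma$, and $T(y,j)\ge-(1-\gamma^k)$.
\item $\rk_y>k$. This has probability at most $\Delta$, and $T(y,j)\ge-1$.
\end{itemize}
Hence $\E\,T(y,j)\ge\theta-\gamma-\Delta+(1-\theta)\gamma^{k+1}$, which is at least the stated margin.

\paragraph{Part (b).}
Put $D=\lceil21/\kappa\rceil\le22/\kappa$ and $M=\lfloor m/2\rfloor$. Then $M\ge5D$ and $M\ge m/3$.
Let $W=(\gamma,1-\Delta)$, and write $\|g\|_1=\int_0^1|g|$.

\emph{Step 1: there is a polynomial $g$ of degree less than $D$ with $\|g\|_1\le1$ and
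$\int_Wg\ge7/8$.}
Substitute $u=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$. Then $W$ corresponds to an interval
$I=(\bar\phi-\alpha,\bar\phi+\alpha)\subset(0,\pi)$, where
$\alpha=\arcsin\sqrt{1-\Delta}-\arcsin\sqrt\gamma$. We have $\sin\alpha=\kappa$, so $\alpha\ge\kappa$.
The Fej\'er kernel
\[
\Phi(t)=\frac{\sin^2(Dt/2)}{2\pi D\sin^2(t/2)}
\]
is an even probability density on the circle and a trigonometric polynomial of degree $D-1$. Its mass
outside $(-\alpha,\alpha)$ is at most
\[
\frac1{\pi D}\int_\alpha^\pi\frac{dt}{\sin^2(t/2)}=\frac{2\cot(\alpha/2)}{\pi D}
\le\frac4{\pi D\alpha}\le\frac1{16}.
\]
The trigonometric polynomial $\Phi(\phi-\bar\phi)-\Phi(-\phi-\bar\phi)$ is odd. So it equals
$\frac12g(u)\sin\phi$ for a polynomial $g$ of degree less than $D$. Since $du=\frac12\sin\phi\,d\phi$,
we get $\|g\|_1\le\int_{-\pi}^\pi\Phi=1$. Since $-I$ is disjoint from $I$, we get
$\int_Wg\ge\frac{15}{16}-\frac1{16}$.

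\emph{Step 2: every polynomial $f$ of degree less than $D$ has $\|\mathcal Lf\|_1\le9D^2\|f\|_1$.}
Let $F(\phi)=f(\sin^2(\phi/2))$, and in this step let $\|\cdot\|$ be the $L^1$ norm on $[-\pi,\pi]$.
A change of variables gives
\[
\|f\|_1=\tfrac14\|F\sin\phi\|,\qquad\|\mathcal Lf\|_1=\tfrac14\|(F'\sin\phi)'\|.
\]
Each of the $2D-1$ Fourier coefficients of $F$ is at most $\|F\|/(2\pi)$ in modulus, so
$\sup|F|\le D\|F\|/\pi$. The points of the circle within $\pi/(8D)$ of $0$ or $\pi$ therefore carry at
most half of $\|F\|$. Elsewhere $|\sin\phi|\ge1/(4D)$. Thus $\|F\|\le8D\|F\sin\phi\|$. Using (F3)
twice,
\[
\|(F'\sin\phi)'\|\le D\|F'\sin\phi\|\le D\big(\|(F\sin\phi)'\|+\|F\|\big)\le9D^2\|F\sin\phi\|.
\]

\emph{Step 3: $g=\sum_{s=1}^Mb_s\beta_s$ with $B:=\sum_s|b_s|\le\exp(18D^2/M)$.}
In (F5) we have $\lambda_{l,i}/\lambda_{l+1,i}=1-\frac{i(i+1)}{l(l+1)}$, and $\lambda_{l,i}\to1$ as
$l\to\infty$. So, on the space of polynomials of degree less than $D$,
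\[
\mathcal M^{-1}=\prod_{l\ge M}\Big(\mathrm{Id}-\frac{\mathcal L}{l(l+1)}\Big)^{-1}.
\]
For $l\ge M$ we have $9D^2/(l(l+1))\le1/2$. By Step 2 and the Neumann series, the factor with index
$l$ has $L^1$ operator norm at most $\exp\big(18D^2/(l(l+1))\big)$. Hence
$\tilde g=\mathcal M^{-1}g$ has $\|\tilde g\|_1\le\exp(18D^2/M)$. Now $g=\mathcal M\tilde g$ gives
$b_s=\frac1M\int\tilde g\beta_s$. Since $\sum_s\beta_s=M$, we conclude that $B\le\|\tilde g\|_1$.

\emph{Step 4: the rule.}
Form two disjoint groups of $M$ soft labels. Let $R_{i,s}$ and $R'_{i,s}$ be the $s$th smallest rank of
label $i$ in the first and the second group. Define
\[
U(i,j)=\sum_{s,t=1}^Mb_sb_t\sgn(R'_{j,t}-R_{i,s}),\qquad T(i,j)=\frac{U(i,j)-U(j,i)}{2B^2}.
\]
This is a comparison rule. Let $\psi_i(u)=\min\{l:Q(\rk_i\le l)\ge u\}$ be the quantile function of
$\rk_i$. Then $R_{i,s}$ is distributed as $\psi_i(u)$ with $u\sim\beta_s$, and likewise for $R'$. The
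groups are independent, so
\[
\E\,U(i,j)=\int_0^1\!\!\int_0^1\sgn\big(\psi_j(v)-\psi_i(u)\big)g(u)g(v)\,du\,dv=-\E\,U(j,i).
\]
For $u,v\in W$, condition \eqref{support} gives $\psi_y(u)\le k<\psi_j(v)$. Therefore
\[
\E\,U(y,j)\ge\Big(\int_Wg\Big)^2-\Big(\|g\|_1^2-\Big(\int_W|g|\Big)^2\Big)
\ge2\Big(\frac78\Big)^2-1>\frac12.
\]
So $\E\,T(y,j)\ge1/(2B^2)$. Finally,
$2\log B\le36D^2/M\le108\cdot22^2/(m\kappa^2)\le6\cdot10^4/(m\kappa^2)$. \qed

\subsection{Proof of Lemma~\ref{reduce}}\label{preduce}
Choose finitely supported distributions $\pi_a$ and $\pi_b$, on vectors with odd and even pivots
respectively, whose mixtures of $w^{\otimes m}$ are at distance $\tau$. Keep $K$ points of each cell,
and let $\mu$ spread mass $\mu_s$ uniformly over the points kept in $A_s$.

Draw a task as follows. Choose $\sigma\in\{a,b\}^d$ uniformly and let $h^*=h_\sigma$. Independently for
each kept point $x\in A_s$, draw $w_x\sim\pi_{\sigma_s}$ and set $Q_x=Q_{w_x}^{a(x),b(x)}$. At all other
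points use the one-hot true label. By \eqref{parity}, every outcome is a valid task.

Fix $s$ and the other coordinates of $\sigma$. We compare the laws of the data under $\sigma_s=a$ and
$\sigma_s=b$, averaged over the teacher. The instances have the same law in both cases, and they are
distinct except with probability at most $n^2/K$. Given distinct instances, their $m$-tuples of rungs
are independent. The two laws of a tuple are at distance $\tau$ if the instance lies in $A_s$, and are
equal otherwise. The soft labels are generated from the rungs in a way that does not involve $\sigma$.
So the two laws of the data are at distance at most $n^2/K+n\mu_s\tau$. At each kept point of $A_s$,
any student therefore errs with probability at least
\begin{equation}\label{lecam}
\tfrac12\big(1-n^2/K-n\mu_s\tau\big).
\end{equation}
If $\tau=0$, take $d=1$ and let $K\to\infty$. This proves the first statement.

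For the second, take $\mu_s=8\varepsilon/(d-1)$ for $s<d$, $\mu_d=1-8\varepsilon$ and $K\ge4n^2$.
Suppose $32\varepsilon\tau n\le d-1$. Then \eqref{lecam} is at least $1/4$ for $s<d$. The error mass on
the first $d-1$ cells lies in $[0,8\varepsilon]$ and has mean at least $2\varepsilon$. So it exceeds
$\varepsilon$ with probability at least $1/7>\delta$. The same then holds for some fixed task. \qed

\subsection{Proof of Lemma~\ref{ladder}}\label{pladder}
Padding with zeros shows that $\tau(N,m)$ is nonincreasing in $N$, so we may choose $N$ separately in
each part. Reversing the order of the rungs shows that $\tau$ is symmetric in $\Delta$ and $\gamma$.
We therefore assume $\gamma\le\Delta$, and so $\gamma<1/2$.

By the minimax theorem, there is a function $\{1,\dots,N\}^m\to[-1,1]$ whose mean under any member of
$\mathcal C_{\rm even}$ exceeds its mean under any member of $\mathcal C_{\rm odd}$ by at least
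$2\tau$. Subtract a suitable constant in $[-1,1]$ and divide by two. This gives a function $t$ with
$|t|\le1$ such that the polynomial $f(w)=\E_{w^{\otimes m}}t$, of degree at most $m$, satisfies
\begin{equation}\label{sign}
(-1)^jf(w)\ge\tau/2\qquad\text{whenever $j$ is a pivot of $w$.}
\end{equation}

\paragraph{Part (a).}
Here $\varrho=(\Delta+\gamma)/\theta>1$. Choose an odd $L$ with $\gamma\varrho^L\ge\theta$, let
$N=2L+3$, and suppose $\tau>0$. Then $f$ is linear and $s_j=(-1)^jf(\be_j)>0$. If $i<j<l$, the vector
$\gamma\be_i+\theta\be_j+\Delta\be_l$ has pivot $j$. So if $i$ and $l$ both differ from $j$ in parity,
\begin{equation}\label{three}
\theta s_j>\gamma s_i+\Delta s_l.
\end{equation}
In particular, $s_j>\varrho\min\{s_{j-1},s_{j+1}\}$ for $1<j<N$. Start at rung $L+2$ and move $L$ times
to a neighbor with the smaller value. We reach a rung $j$ with $1<j<N$, of the opposite parity to
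$L+2$, such that $s_{L+2}>\varrho^Ls_j$. Apply \eqref{three} at $j$, with $L+2$ on one side and the
neighbor of $j$ on the other. This gives $\theta s_j>\gamma s_{L+2}>\gamma\varrho^Ls_j$, a
contradiction.

\paragraph{Geometric weights.}
We prepare for (b) and (c). Put
\[
\xi=\tfrac1{50}\min\{\gamma,\theta\},\qquad p=1-\Delta+\xi,\qquad\gamma'=\gamma-\xi,\qquad
\theta'=p-\gamma'\le1.04\,\theta,\qquad\lambda=p/\gamma'>1.
\]
Call $j$ a \emph{firm} pivot of $w$ if $\sum_{i<j}w_i\le\gamma-\xi$ and $\sum_{i>j}w_i\le\Delta-\xi$.
In that case $j$ is a pivot of $(1-s)w+sw'$ for all $s\in[0,\xi]$ and $w'\in\Sigma_N$.

Let $r\ge1$ be the largest integer with $\lambda^{r-1}\le\sqrt2$. Since
$\log\lambda\ge1-1/\lambda\ge\theta$, we have $r\le1+1/\theta$. Also $p\lambda^{r-1}\le1$. This is clear
if $r=1$. If $r\ge2$, then $\lambda\le\sqrt2$ and $p\lambda^{r-1}=\gamma'\lambda^r\le2\gamma'<1$. So we
may define
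\[
\phi_l=\arcsin\sqrt{p\lambda^l},\qquad0\le l\le r-1.
\]
From $\lambda^r>\sqrt2$ we get $r\theta'/\gamma'\ge r\log\lambda>1/3$, and hence
$p=\gamma'+\theta'\le4r\theta'$. By \eqref{kappa} and $\gamma<1-\Delta<p$, we have
$\theta\le2\kappa\sqrt p$. Together these give $\sqrt p\le8.32\,\kappa r$. Therefore
\begin{equation}\label{angle}
\phi_{r-1}\le\tfrac\pi2\,2^{1/4}\sqrt p\le16\kappa r.
\end{equation}

For $j\ge r$, let $\Gamma^j$ be the probability vector on the rungs $j-r+1,\dots,j$ that gives total
mass $\lambda^{-l}$ to the rungs up to $j-l$, for each $0\le l\le r-1$. Let $v$ be supported on rungs
greater than $j$. Then
\begin{equation}\label{comb}
\Gamma^j\sin^2\phi_l+v\cos^2\phi_l\quad\text{has firm pivot }j-l\qquad(0\le l\le r-1).
\end{equation}
Indeed, its mass up to rung $j-l$ is $p$, and its mass before that rung is $p/\lambda=\gamma'$ or $0$.

\paragraph{Doubling.}
A \emph{section} of a polynomial $g$ on $\Sigma_N$ is a function
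$F(\phi)=g(w\sin^2\phi+v\cos^2\phi)$ with $v,w\in\Sigma_N$. From now on $\|\cdot\|$ is the supremum norm
on $\mathbb R$, and $A=1/(200\kappa)$.

\begin{claim}
Let $N=1+L(r+1)$. Suppose that $(-1)^jg(w)>0$ whenever $j$ is a firm pivot of $w$. Suppose also that
every section $F$ of $g$ with $\|F\|\ge|g(\be_N)|$ satisfies $\|F^{(r)}\|\le2A^r\|F\|$. Then
$\max_{\Sigma_N}|g|\ge2^L|g(\be_N)|$.
\end{claim}

\begin{proof}
We show for $i=0,\dots,L$ that some $v$ supported on the rungs from $s=N-i(r+1)$ onward has
$|g(v)|\ge2^i|g(\be_N)|$. For $i=0$ take $v=\be_N$. It has firm pivot $N$, so $g(\be_N)\ne0$.

Given such a $v$ with $i<L$, choose $j\in\{s-1,s-2\}$ with $(-1)^jg(v)<0$. Then $j\ge r$. Let
$F(\phi)=g(\Gamma^j\sin^2\phi+v\cos^2\phi)$, so that $\|F\|\ge|F(0)|\ge|g(\be_N)|$. By \eqref{comb}, the
values $F(0),F(\phi_0),\dots,F(\phi_{r-1})$ alternate in sign. So $F$ has $r$ distinct zeros in
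$(0,\phi_{r-1})$. The remainder formula for interpolation at these zeros, together with \eqref{angle}
and $r!\ge(r/e)^r$, gives
\[
|g(v)|=|F(0)|\le\frac{(16\kappa r)^r}{r!}\|F^{(r)}\|\le2(16e\kappa A)^r\|F\|\le\tfrac12\|F\|.
\]
The value $\|F\|$ is attained by $|g|$ at a mixture of $\Gamma^j$ and $v$. This mixture is supported on
the rungs from $s-r-1$ onward, which completes the induction.
\end{proof}

\paragraph{Part (b).}
Let $\Lambda=(m+1)(m/\xi)^m$, let $L$ be the least integer with $2^L>\Lambda$, and let $N=1+L(r+1)$.
Suppose $\tau>0$, and let $w^*$ maximize $|f|$ on $\Sigma_N$. Then $f(w^*)\ne0$.

The polynomial $s\mapsto f((1-s)\be_N+sw^*)$ has degree at most $m$. Interpolate it at the nodes
$0,\xi/m,\dots,\xi$ and evaluate at $s=1$. Each Lagrange basis polynomial is at most $(m/\xi)^m$ in
absolute value there. So some node $s\le\xi$ satisfies
\[
|f((1-s)\be_N+sw^*)|\ge|f(w^*)|/\Lambda.
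\]
Let $g(w)=f((1-s)w+sw^*)$. By \eqref{sign}, $g$ has the sign property required in the Claim. Its
sections are trigonometric polynomials of degree at most $2m\le A$, so (F3) gives the derivative
bound. The Claim now yields
\[
|f(w^*)|\ge\max_{\Sigma_N}|g|\ge2^L|f(w^*)|/\Lambda>|f(w^*)|,
\]
a contradiction.

\paragraph{Part (c).}
Let $q=\lfloor1/(4\cdot10^6m\kappa^2)\rfloor$. Since $2e<6$, it suffices to prove $\tau\le2e^{-q}$. We
may assume $q\ge1$. Let $N=1+2q(r+1)$.

Since $|t|\le1$, every section $F$ of $f$ satisfies, for complex $z$,
\[
|F(z)|\le\big(|\sin z|^2+|\cos z|^2\big)^m=\cosh^m(2\operatorname{Im}z)\le e^{2m(\operatorname{Im}z)^2}.
\]
Cauchy's estimate on circles of radius $\sqrt{q/(4m)}$ gives
\begin{equation}\label{cauchy}
\|F^{(q)}\|\le q!\,e^{q/2}(4m/q)^{q/2}\le(4emq)^{q/2}\le(A/e)^q,
\end{equation}
where the last step uses the definition of $q$ and $e^3<25$.

Suppose first that $q\ge r$, and assume $\tau/2>e^{-q}$. Then $|f(\be_N)|>e^{-q}$ by \eqref{sign}. For a
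section with $\|F\|\ge e^{-q}$, (F4) and \eqref{cauchy} give
\[
\|F^{(r)}\|\le2\|F\|\cdot\|F\|^{-r/q}(A/e)^r\le2A^r\|F\|.
\]
The Claim, with $g=f$ and $L=2q$, gives $1\ge\max|f|\ge4^qe^{-q}>1$. This is a contradiction.

Suppose now that $q<r$. Let $F$ be the section of $f$ with $w=\Gamma^{N-1}$ and $v=\be_N$. By
\eqref{sign} and \eqref{comb}, the values $F(\phi_0),\dots,F(\phi_q)$ alternate in sign and have
absolute value at least $\tau/2$. So all terms of the divided difference
\[
\sum_{l=0}^q\frac{F(\phi_l)}{\prod_{0\le i\le q,\,i\ne l}(\phi_l-\phi_i)}
\]
have the same sign, and its absolute value is at least $(\tau/2)/(\phi_q-\phi_0)^q$. It is also at most
$\|F^{(q)}\|/q!$. The sequence $\phi_l$ is convex in $l$, because $\arcsin$ is convex and increasing on
$[0,1]$. Hence $\phi_q-\phi_0\le\frac q{r-1}\phi_{r-1}\le32\kappa q$ by \eqref{angle}. With
\eqref{cauchy},
\[
\frac\tau2\le\frac{(32\kappa q)^q}{q!}\Big(\frac Ae\Big)^q\le(32\kappa A)^q\le e^{-q}.
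\]

It remains to bound $N$. We have $r\le1+1/\theta$, with $m\le1/\theta$ in (b) and $q\le1/\theta^2$ in
(c). So all values of $N$ used in these two parts are at most some
$N_0=O\big(\theta^{-3}\log\frac1{\Delta\gamma}\big)$ that does not depend on $m$. \qed

\subsection{Proof of Theorems~\ref{one} and~\ref{main} and Corollary~\ref{ensemble}}
If $\Delta+\gamma\le1/2$, the margin in Lemma~\ref{rules}(a) is positive, and Lemma~\ref{tour} gives
$m^*=1$. If $\Delta+\gamma>1/2$, apply Lemma~\ref{ladder}(a) and Lemma~\ref{reduce}. An unteachable
class has $n_m=\infty$ when $\varepsilon+\delta<1/2$, and $\cH_1$ is such a class. This proves
Theorem~\ref{one}.

For Theorem~\ref{main}, take $c_0=2+N_0/\gamma$. Parts (i) and (ii) follow from Lemma~\ref{reduce} and
parts (b) and (c) of Lemma~\ref{ladder}. The bound in Lemma~\ref{tour} is at most $\varepsilon$ for some
\[
n=O\Big(\frac{d_\cH\log(c\,d_\cH/(\eta\varepsilon))+\log(1/\delta)}{\eta^2\varepsilon}\Big)
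=O\Big(\frac{d_\cH\log(c\,d_\cH/\varepsilon)+\log(1/\delta)}{\eta^3\varepsilon}\Big).
\]
Inserting the margin from Lemma~\ref{rules}(b) proves (iii).

For the corollary, (iii) shows that any $m\ge\max\{220/\kappa,\,2C/(\kappa^2\log n)\}$ suffices.
Conversely, (i) forces $m>1/(400\kappa)$, and (ii) forces $m\ge1/(C\kappa^2\log(Cn))$. Since $n\ge C$,
we have $\log(Cn)\le2\log n$. \qed

\subsection{Proof of Theorem~\ref{loss}}\label{ploss}
Suppose $\gamma<1/(\sqrt c+1)$. Let $K=\lfloor1+(c-1)\gamma\rfloor$ and
$\ell(i,\bd)=\sum_{s=1}^K\I(i\notin\Omega_s(\bd))$. If $Q$ supports $y$ at cutoff $k$, then
$k=\E|\Omega_k|\le1+(c-1)\gamma$, so $k\le K$. For $i\ne y$,
\[
\E\,\ell(i,\bd)-\E\,\ell(y,\bd)=\sum_{s=1}^K\big(Q(y\in\Omega_s)-Q(i\in\Omega_s)\big).
\]
The term $s=k$ is at least $1-2\gamma$. Each earlier term is at least $-\gamma$, and each later term is
at least $-\Delta=-\gamma$. So the sum is at least
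$1-2\gamma-(c-1)\gamma^2=(1-\gamma)^2-c\gamma^2>0$.

Now let $K=\lceil\sqrt c\,\rceil$ and suppose $\gamma\ge1/K$. Since $(K-1)^2\le c-1$, we have
$K(K-2)\le c-2$. For $1\le k\le K-1$ and labels $y\ne i$, define $Q_{k,y,i}$ by
\[
(\rk_y,\rk_i)=\begin{cases}(k,k+1)&\text{with probability }1-1/K,\\
(K,1)&\text{with probability }1/K.\end{cases}
\]
Place the other labels uniformly at random, and use one fixed strictly decreasing probability vector.
Each other label lies in $\Omega_k$ with probability $(k-1)/(c-2)\le1/K$. So $Q_{k,y,i}$ supports $y$ at
cutoff $k$.

Choose $k$ and the ordered pair $(y,i)$ independently and uniformly, and draw $\bd\sim Q_{k,y,i}$. Given
$(\rk_y,\rk_i)$, the ranking is uniform. Each of $\rk_y$ and $\rk_i$ is uniform on $\{1,\dots,K\}$. Hence
$(y,\bd)$ and $(i,\bd)$ have the same law, and $\E\,\ell(y,\bd)=\E\,\ell(i,\bd)$ for every loss $\ell$.
The strict inequality required for consistency therefore fails for some $Q_{k,y,i}$. \qed

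\subsection{Proof of Proposition~\ref{sum}}
If $Q$ supports $y$ at cutoff $k$ and $j\ne y$, then $Q(\rk_y\le k<\rk_j)\ge1-s$. This gives the margin
$1-2s$.

For the second statement, fix distinct labels $a,b,z$. Rank $a$ first with probability $c/(2c-1)$, and
each other label first with probability $1/(2c-1)$. Rank $b$ second, unless $b$ is first, in which case
rank $z$ second. This distribution supports $a$ at cutoff $1$ with
$(\Delta,\gamma)=\big(\frac{c-1}{2c-1},\frac1{2c-1}\big)$. It supports $b$ at cutoff $2$ with
$\gamma=\frac c{2c-1}$ and arbitrarily small $\Delta>0$. \qed

\end{document}
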